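# Minimax Decisions among Many Actions via Optimal Transport and Randomized Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the smallest worst-case regret achievable when one of $M$ actions is prescribed from past records. Mean outcomes are Lipschitz and the noise is Gaussian, with known constants. For every configuration of records in a compact $p$-dimensional feature space and every target population, we bracket the minimax regret, within factors $1\pm\varepsilon$, by two values of one explicit functional. The upper bound comes from a linear program that transports each patient to a nearby record and copies its action. The bracket closes as $M\to\infty$ under an overlap condition. For records sampled from finitely many positive continuous densities on a torus, each shared by many actions, this gives the exact asymptotic constant of the minimax regret. For a single patient whose neighbors lie at the same distances in all action groups, we solve the problem exactly, for every $M$ and every sample size. Below an explicit signal-to-noise threshold, the unique minimax policy is a deterministic weighted nearest-neighbor rule. Above it, the softmax of nearest-neighbor predictions is minimax at exactly one temperature.

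## 1 Introduction

Consider a decision maker who observes the features $\mathbf x$ of a patient and must choose an action in $[M]\triangleq\{1,\ldots,M\}$. She holds records of earlier patients, each showing the outcome of one action only. Chen and Paschalidis [1] proposed to group the records by action, predict within each group by *K-Nearest Neighbors (K-NN)*, and draw the action from a softmax of the predictions. Their bound on the resulting outcome contains terms that do not shrink with more data, and it has no matching lower bound. It therefore leaves open how good a prescription can be, which neighbors should be used, and when randomization helps. We address these questions under the minimax regret criterion [2].

Much is known at the level of consistency and rates [3, 4, 5]. For two actions and a single decision, exact minimax rules were found in [6, 7, 8], and [7] covers Lipschitz outcomes. For more actions, earlier work treats noiseless data [9], problems without covariates [10, 11], or numerical approximation [12, 13]. We know of no sharp constant for the regret over a population under Lipschitz outcomes. We also know of no exact finite-sample rule for that model with more than two actions.

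Our contributions are as follows.

1. We introduce a functional of the records and the population that measures how large a treatment benefit can remain hidden. It determines the minimax regret up to a dimension-dependent factor for every $M\ge2$. Under overlap, it does so up to $1+o(1)$ as $M\to\infty$.
2. We give a policy that attains the upper bound by combining nearest-neighbor averages with a Wasserstein penalty.
3. For one patient and equal neighbor distances across groups, we find the exact minimax regret and determine when softmax attains it.
4. For randomly sampled records and many actions, we compute the asymptotic constant. It is smaller for an absolutely continuous population than for a single patient, by the factor $2^{p/(p+2)}$.

Several of our tools have a history. Triangular kernels and hardest subproblems come from optimal recovery [14], which [7] adapted to treatment choice. Hidden bumps give the sharp constants in sup-norm estimation and testing [15, 16]. Matching and balancing weights are used for policy evaluation in [17, 18], and pessimism about the value of a whole policy is used in [19]. The new step for populations is to separate the two biases in a prescription, that of the best action and that of the chosen one. We charge the second to a single transport cost, whose dual potential is the baseline of a nearly least favorable prior.

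Sec. 2 presents the functional and the transport policy. Sec. 3 solves the single-patient problem, Sec. 4 derives the asymptotic constants, and Sec. 5 concludes. All proofs are in the supplementary.

## 2 Transport Informed Nearest Neighbors

Features lie in a compact metric space $(\mathcal X,d)$. For each of $M\ge2$ actions we observe $N_m\ge1$ records

$$y_{mi}=f_m(\mathbf x_{mi})+\epsilon_{mi},\qquad i\in[N_m].$$

The features $\mathbf x_{mi}$ are arbitrary and treated as fixed. Larger outcomes are better, so the costs in [1] should be negated.

**Assumption A** *Each $f_m$ belongs to the set $\mathcal L$ of real $L$-Lipschitz functions on $\mathcal X$, with $L>0$ known.*

**Assumption B** *The $\epsilon_{mi}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known.*

**Assumption C** *For some integer $p\ge1$ and all $0<r\le r'$, a ball of radius $r'$ contains at most $(3r'/r)^p$ points at pairwise distances greater than $r$.*

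By volume comparison, Assumption C holds on the flat $p$-dimensional torus and for every norm on $\mathbb R^p$. This includes the regression-weighted norm of [1] once its weights are fixed.

A policy maps the records and a feature vector $\mathbf x$ to a distribution $\pi(\mathbf x)$ on $[M]$. The target population is any probability measure $\mu$ on $\mathcal X$, and it need not resemble the records. The *minimax regret* is

$$R(\mu)\triangleq\inf_\pi\ \sup_{f_1,\ldots,f_M\in\mathcal L}\ \mathbb E\int\Big(\max_m f_m(\mathbf x)-\sum_m\pi_m(\mathbf x)f_m(\mathbf x)\Big)\mu(d\mathbf x).$$

Suppose all actions share a baseline $b\in\mathcal L$. The smallest change that raises one action by $h\ge0$ at $\mathbf x$ and keeps it Lipschitz is the *bump*

$$u_{\mathbf x,h,b}(\mathbf z)\triangleq\big(h-\rho_b(\mathbf x,\mathbf z)\big)_+,\qquad \rho_b(\mathbf x,\mathbf z)\triangleq L\,d(\mathbf x,\mathbf z)+b(\mathbf z)-b(\mathbf x).$$

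We measure how easily a function $u\ge0$ can be concealed among the groups by

$$\mathcal C(u)\triangleq\sum_{m=1}^M\exp\Big(-\frac{\|u\|_m^2}{2\sigma^2}\Big),\qquad \|u\|_m^2\triangleq\sum_{i=1}^{N_m}u(\mathbf x_{mi})^2 .$$

For a level $A>0$, define the *critical height* and its largest population average:

$$H_A(\mathbf x,b)\triangleq\inf\{h\ge0:\ \mathcal C(u_{\mathbf x,h,b})\le A\},\qquad \Omega_A\triangleq\sup_{b\in\mathcal L}\int H_A(\mathbf x,b)\,\mu(d\mathbf x). \tag{1}$$

Given $\varepsilon\in(0,1)$, we use the following constants, which depend only on $\varepsilon$ and $p$:

$$\eta=\varepsilon/9,\qquad A_0=(6/\eta^2)^{2(p+1)/\eta},\qquad J=(1+3/\eta)^{(12/\eta^2)^p},\qquad A_1=J^{1/\eta^2}.$$

Below, $W_1$ denotes the order-1 Wasserstein distance.

---

**Algorithm 1** Transport informed nearest-neighbor policy.

**Input:** the records, a finitely supported population $\mu$, and $\varepsilon$.

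**for** each $\mathbf x$ in the support of $\mu$ **do**

- Set $r=r(\mathbf x)=H_{1/A_1}(\mathbf x,0)$. In the ball of radius $2r/(\eta L)$ around $\mathbf x$, take a maximal set with pairwise distances greater than $\eta r/(2L)$. Split the ball into its Voronoi cells.
- Let $\mathcal V_{\mathbf x}$ consist of the functions $v$ with $\mathcal C(v)\le1/A_1$ that vanish outside the ball and, on each cell, equal an integer multiple of $\eta r$ in $[0,3r]$.
- For $m\in[M]$ and $v\in\mathcal V_{\mathbf x}$, compute weights and a pessimistic score:
$$w_i(m,v)=\frac{v(\mathbf x_{mi})}{\sum_jv(\mathbf x_{mj})},\qquad S(m,v)=\sum_iw_i(m,v)\big(y_{mi}-v(\mathbf x_{mi})\big).$$

**end for**

Over $\lambda\ge0$ with $\sum_{m,\,v\in\mathcal V_{\mathbf x}}\lambda(\mathbf x,m,v)=\mu(\mathbf x)$, solve

$$\max_\lambda\ \sum_{\mathbf x,m,v}\lambda(\mathbf x,m,v)\,S(m,v)-L\,W_1(q,\mu), \tag{2}$$

where $q$ puts mass $q_{mi}=\sum_{\mathbf x,v}\lambda(\mathbf x,m,v)w_i(m,v)$ on record $(m,i)$, located at $\mathbf x_{mi}$.

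**Output:** given a patient, draw a record from an optimal coupling of $\mu$ and $q$, and prescribe that record's action.

---

For fixed $p$ and $\varepsilon$, problem (2) is a linear program of size polynomial in the numbers of records and patients.

**Theorem 2.1** *Under Assumptions A, B, C, for every $M\ge2$, every configuration of records, every $\mu$, and every $\varepsilon\in(0,1)$,*

$$(1-\varepsilon)\,\Omega_{A_0}\ \le\ R(\mu)\ \le\ (1+\varepsilon)\,\Omega_{1/A_1}. \tag{3}$$

*For finitely supported $\mu$, Algorithm 1 satisfies the upper bound. Moreover, for an absolute constant $c>0$,*

$$c^{\,p}\,\Omega_{1/2}\ \le\ R(\mu)\ \le\ 3\,\Omega_{1/2}. \tag{4}$$

**Remark 2.1** The lower bound in (3) is zero unless $M>A_0$, whereas (4) is informative for all $M$. The two sides of (3) merge under the following *overlap condition*: for every $\mathbf x$ in the support of $\mu$ and every $b$, the norms $\|u\|_m$ of the bump of height $H_{A_0}(\mathbf x,b)$ differ across groups by a factor of at most $\kappa$.

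Indeed, for $M>A_0$ these norms are then at least $\sigma\sqrt{2\log(M/A_0)}/\kappa$. Since $u_{\mathbf x,th,b}\ge t\,u_{\mathbf x,h,b}$ for $t\ge1$, we get

$$\Omega_{1/A_1}\le\Big(1+\frac{\kappa^2\log(A_0A_1)}{\log(M/A_0)}\Big)^{1/2}\Omega_{A_0}.$$

Hence $R(\mu)/\Omega_1\to1$ as $M\to\infty$ for fixed $p$ and $\kappa$, uniformly in the records, $\mu$, $L$ and $\sigma$.

**Remark 2.2** The upper bounds in this section use only independence and the inequality $\mathbb E e^{t\epsilon_{mi}}\le e^{\sigma^2t^2/2}$. They hold for all such sub-Gaussian noise.

**A Special Case.** The level $A_1$ is doubly exponential in $p$. This can be avoided when all groups share the same features $\mathbf x_1,\ldots,\mathbf x_N$, as in a stratified experiment. For finitely supported $\mu$, choose probability vectors $\mathbf w_{\mathbf x}\in\mathbb R^N$ that solve

$$\min_{\mathbf w}\ \sum_{\mathbf x}\mu(\mathbf x)\Big(L\sum_iw_{\mathbf xi}\,d(\mathbf x,\mathbf x_i)+\sigma\sqrt{2\log M}\,\|\mathbf w_{\mathbf x}\|_2\Big)+L\,W_1(q,\mu), \tag{5}$$

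where $q_i=\sum_{\mathbf x}\mu(\mathbf x)w_{\mathbf xi}$. A patient draws a site $i$ from an optimal coupling of $\mu$ and $q$. She then draws a proxy patient $\mathbf x'$ with probability $\mu(\mathbf x')w_{\mathbf x'i}/q_i$, and receives the action that maximizes $\sum_jw_{\mathbf x'j}y_{mj}$.

**Theorem 2.2** *Suppose the groups share their features and Assumptions A, B hold. Then $R(\mu)\le\Omega_1$. For finitely supported $\mu$, the value of (5) is $\Omega_1$ and the proxy policy has regret at most $\Omega_1$. If Assumption C also holds and $\log M\ge2(p+1)\eta^{-2}\log(6/\eta^2)$, then $R(\mu)\ge(1-\varepsilon)\Omega_1$.*

With shared features, the convex program (5) therefore gives the minimax regret up to $1+o(1)$ whenever $p=o(\log M)$.

## 3 Prescriptive Policy for a Single Patient

We now take $\mu=\delta_{\mathbf x}$, and order each group by distance from $\mathbf x$.

**Assumption D** *The distances from $\mathbf x$ to the records are the same in every group, namely $d_1\le\cdots\le d_N$.*

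Let $K$ be the number of records in a group at the smallest distance $d_1$. For independent standard normal variables $Z_1,\ldots,Z_M$, set

$$Q_M(t)\triangleq\mathbb P\Big(\max_{m\ge2}Z_m-Z_1>t\Big),\qquad a_M\triangleq\mathbb E\max_mZ_m.$$

Define also

$$D(h)\triangleq\frac1\sigma\Big(\sum_{i=1}^N(h-Ld_i)_+^2\Big)^{1/2},\qquad \Theta\triangleq\frac{2a_MLd_1\sqrt K}{(M-1)\sigma}.$$

**Theorem 3.1** *Under Assumptions A, B, D, for all $M\ge2$ and $N\ge1$,*

$$R(\delta_{\mathbf x})=\max_{h\ge Ld_1}\ 2h\,Q_M\big(2D(h)\big), \tag{6}$$

*and the maximizer $h^*$ is unique.*

1. *If $\Theta<1$, then $h^*>Ld_1$. The policy that maximizes $\sum_i(h^*-Ld_i)_+\,y_{mi}$ over $m$ is minimax. Every minimax policy agrees with it for almost all data.*
2. *If $\Theta\ge1$, then $R(\delta_{\mathbf x})=2Ld_1(1-1/M)$. Let $\hat y_m=\frac1K\sum_{i\le K}y_{mi}$. For $\Theta=1$, maximizing $\hat y_m$ is minimax.*
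3. *If $\Theta>1$, maximizing $\hat y_m$ is not minimax. For $\xi>0$, the policy $\pi_m=e^{\xi\hat y_m}/\sum_je^{\xi\hat y_j}$ is minimax if and only if $\alpha=\xi\sigma/\sqrt K$ is the unique solution of*

$$\varphi(\alpha)\triangleq\mathbb E\bigg[\frac{\sum_mZ_me^{\alpha Z_m}}{\sum_me^{\alpha Z_m}}\bigg]=\frac{a_M}{\Theta}. \tag{7}$$

The ratio $\Theta$ compares the unavoidable extrapolation error $Ld_1$ with the noise in the K-NN prediction. When extrapolation dominates, the softmax K-NN policy of [1] is exactly optimal among all policies, with $K$ as above and $\xi$ given by (7). As $\sigma\to0$, this $\xi$ tends to $M/(2Ld_1)$. When noise dominates, more neighbors should be used, with triangular weights, and any randomization strictly increases the worst-case regret. For $M=2$, the value (6) and the transition to randomization are contained in [7], where the added noise is Gaussian.

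## 4 Sharp Constants for Randomly Sampled Records

Let $\mathcal X$ be the flat torus $\mathbb R^p/\mathbb Z^p$. Fix $p$, $L$, $\sigma$, and a finite family $\mathcal G$ of positive continuous functions. Group $m$ has an intensity $g_m\in\mathcal G$, and consists of $\lceil n\int g_m\rceil$ independent features with density proportional to $g_m$. The groups may thus differ in both size and composition, as in observational data.

Let $g(\mathbf x)$ be the pointwise minimum over $\mathcal G$, and let $\omega_p$ be the volume of the Euclidean unit ball. Put

$$h_n(\mathbf x)\triangleq\left(\frac{(p+1)(p+2)\,\sigma^2L^p\log M}{\omega_p\,n\,g(\mathbf x)}\right)^{1/(p+2)}.$$

**Theorem 4.1** *Suppose Assumptions A, B hold conditionally on the features. Let $M\to\infty$ and $n/\log M\to\infty$, with each member of $\mathcal G$ used by $M^{1-o(1)}$ actions. For every fixed absolutely continuous $\mu$ and every fixed $\mathbf x$, the minimax regrets given the features satisfy, in probability,*

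$$\frac{R(\mu)}{\int h_n\,d\mu}\to1,\qquad \frac{R(\delta_{\mathbf x})}{h_n(\mathbf x)}\to2^{p/(p+2)}.$$

The difference between the constants comes from the baseline. Against one patient, the worst baseline has a valley at her location, which allows a taller hidden bump. A baseline cannot have a valley at every patient of a diffuse population, and the transport step exploits this.

## 5 Conclusions

Under Lipschitz means and Gaussian noise, we bracketed the minimax regret by one functional for arbitrary records and populations. We showed that a transport informed nearest-neighbor policy achieves the sharp constant with many overlapping groups. For one patient with equal neighbor distances, we obtained the exact solution and identified when softmax is optimal. The metric, $L$ and $\sigma$ were taken as given, and outliers were not modeled. The exact population constant for fixed $M$ remains open.

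# Supplementary

## A Key Concepts

### A.1 Wasserstein Distance

The distance $W_1(q,\mu)$ is the least expected distance under a coupling of $q$ and $\mu$. Kantorovich–Rubinstein duality [20] states that

$$L\,W_1(q,\mu)=\max_{b\in\mathcal L}\Big(\int b\,dq-\int b\,d\mu\Big). \tag{8}$$

An $L$-Lipschitz function on a subset of $\mathcal X$ extends to an element of $\mathcal L$. For measures on a fixed finite set, we may therefore regard $b$, normalized to vanish at one point, as ranging over a compact convex polytope.

### A.2 Log-Concavity and Gumbel Noise

Convolutions of log-concave densities are log-concave. So are the distribution function and the survival function of a log-concave density [21]. A standard Gumbel variable has distribution function $\exp(-e^{-t})$ and a log-concave density. If $\gamma_1,\ldots,\gamma_M$ are independent standard Gumbel variables, then $\arg\max_m(\hat y_m+\gamma_m/\xi)$ has the softmax distribution with parameter $\xi$ [22].

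## B Omitted Theorems and Proofs

### B.1 Properties of the Critical Height

For $b\in\mathcal L$, the function $\rho_b(\mathbf x,\cdot)$ is $2L$-Lipschitz, and

$$0\le\rho_b\le2Ld,\qquad \rho_{(1-\eta)b}=(1-\eta)\rho_b+\eta Ld. \tag{9}$$

If $A\ge M$, then $H_A=0$. The next lemma covers the remaining levels.

**Lemma B.1.** *Let $0<A<M$ and $b\in\mathcal L$.*

1. *The height $H_A(\mathbf x,b)$ is positive and finite, and the bump of this height has $\mathcal C=A$.*
2. *The function $b+H_A(\cdot,b)$ is $L$-Lipschitz.*
3. *$H_A(\mathbf x,b)\le2H_A(\mathbf x,0)$, and $H_A(\mathbf x,(1-\eta)b)\ge(1-\eta)H_A(\mathbf x,b)$.*

*Proof.* The map $h\mapsto\mathcal C(u_{\mathbf x,h,b})$ is continuous and nonincreasing. It equals $M$ at zero and tends to zero at infinity, which gives the first claim.

For the second, put $h'=h+b(\mathbf x)-b(\mathbf x')+Ld(\mathbf x,\mathbf x')\ge0$. The triangle inequality gives $u_{\mathbf x',h',b}\ge u_{\mathbf x,h,b}$. Taking $h=H_A(\mathbf x,b)$ yields $H_A(\mathbf x',b)\le h'$.

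The third follows from $u_{\mathbf x,2h,b}\ge u_{\mathbf x,h,0}$ and $u_{\mathbf x,(1-\eta)h,(1-\eta)b}\le u_{\mathbf x,h,b}$, both consequences of (9). $\square$

By the lemma, replacing $\mu$ by $\mu'$ changes $\Omega_A$ by at most $2LW_1(\mu,\mu')$. The same holds for $R$, because a policy can be transferred along a coupling and each gap $\max_jf_j-f_m$ is $2L$-Lipschitz. Finitely supported measures are $W_1$-dense. In Sections B.2–B.4 we may therefore assume that $\mu$ has finite support.

### B.2 Proof of the Upper Bounds in Theorem 2.1

*Proof.* Write $H=H_{1/A_1}$, $\Omega=\Omega_{1/A_1}$ and $f^*=\max_mf_m$. Note that $\int r\,d\mu\le\Omega$. By Assumption C, each ball in Algorithm 1 has at most $(12/\eta^2)^p$ cells, so $|\mathcal V_{\mathbf x}|\le J$. The cells have diameter at most $\eta r/L$.

**Approximating the bumps.** Fix $\mathbf x$ and $b\in\mathcal L$, and let $b'=(1-\eta)b$. We claim that some $v\in\mathcal V_{\mathbf x}$ satisfies

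$$v(\mathbf z)+\rho_b(\mathbf x,\mathbf z)\le\frac{H(\mathbf x,b')+3\eta r}{1-\eta}\qquad\text{whenever }v(\mathbf z)>0. \tag{10}$$

Let $u$ be the bump at $\mathbf x$ with baseline $b'$ and height $H(\mathbf x,b')\le2r$. By (9), it vanishes outside the ball. On each cell, let $v$ be the supremum of $u$ rounded up to a multiple of $\eta r$. Then $u\le v\le3r$, so $v\in\mathcal V_{\mathbf x}$.

If $v(\mathbf z)>0$, the supremum of $u$ on the cell of $\mathbf z$ is positive. It is thus at most $H(\mathbf x,b')-\rho_{b'}(\mathbf x,\mathbf z)+2\eta r$. Rounding adds at most $\eta r$, and $\rho_{b'}\ge(1-\eta)\rho_b$. This proves (10).

**Controlling the noise.** For $v\in\mathcal V_{\mathbf x}$ and $m\in[M]$, abbreviate $w_i=w_i(m,v)$ and put

$$\zeta_{mv}=\sum_iw_i\epsilon_{mi},\qquad \tau_{mv}=\sigma\|\mathbf w\|_2,\qquad D_{mv}=\|v\|_m/\sigma.$$

Then $\tau_{mv}D_{mv}=\sum_iw_iv(\mathbf x_{mi})\le3r$. The constraint on $\mathcal C(v)$ gives $D_{mv}\ge\sqrt{2\log A_1}\ge1$. Integrating the tail bound $\mathbb P(\zeta_{mv}>t\tau_{mv})\le e^{-t^2/2}$, we obtain

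$$\mathbb E\max_{m,v}(\zeta_{mv}-\tau_{mv}D_{mv})_+\le\sum_{m,v}\tau_{mv}e^{-D_{mv}^2/2}\le\frac{3rJ}{A_1}\le\eta r. \tag{11}$$

Let $m^*$ be a best action at $\mathbf x$. It does not depend on the noise, so the sub-Gaussian maximal inequality gives

$$\mathbb E\max_v(-\zeta_{m^*v})\le\frac{3r\sqrt{2\log J}}{\sqrt{2\log A_1}}=3\eta r. \tag{12}$$

**Bounding the regret.** Let $\mathrm{OPT}$ be the value of (2). Let $V$ be the mean outcome of the resulting policy, given the data. Since each $f_m$ is Lipschitz,

$$V\ge\sum_{m,i}q_{mi}f_m(\mathbf x_{mi})-LW_1(q,\mu)=\mathrm{OPT}-\sum_{\mathbf x,m,v}\lambda(\mathbf x,m,v)(\zeta_{mv}-\tau_{mv}D_{mv}).$$

Thus (11) gives $\mathbb EV\ge\mathbb E\,\mathrm{OPT}-\eta\Omega$. By (8) and the minimax theorem,

$$\mathrm{OPT}=\min_{b\in\mathcal L}\sum_{\mathbf x}\mu(\mathbf x)\max_{m,\,v\in\mathcal V_{\mathbf x}}\Big(b(\mathbf x)+S(m,v)-\sum_iw_ib(\mathbf x_{mi})\Big).$$

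Given $b$ and $\mathbf x$, choose $m=m^*$ and $v$ as in (10). Since $f_{m^*}(\mathbf z)\ge f^*(\mathbf x)-Ld(\mathbf x,\mathbf z)$, the expression in parentheses is at least

$$f^*(\mathbf x)-\frac{H(\mathbf x,b')+3\eta r(\mathbf x)}{1-\eta}-\max_{v\in\mathcal V_{\mathbf x}}(-\zeta_{m^*v}).$$

The inequality $\int H(\mathbf x,b')\,d\mu\le\Omega$ holds for all $b$, including the data-dependent minimizer. With (12), we conclude that

$$\int f^*d\mu-\mathbb EV\le\Big(\frac{1+3\eta}{1-\eta}+4\eta\Big)\Omega\le(1+\varepsilon)\Omega.$$

For (4), run the same algorithm with $r=H_{1/2}(\mathbf x,0)$ and the single function $v=u_{\mathbf x,r,0}$. On its support, $v+\rho_b\le2r$. Moreover, $D_{mv}\ge\sqrt{2\log2}>1$ and $\tau_{mv}\le r$. The left side of (11) is now at most $r/2$, and that of (12) is zero. The regret is therefore at most $\frac52\int r\,d\mu\le3\Omega_{1/2}$. $\square$

### B.3 Proof of the Lower Bounds in Theorem 2.1

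*Proof of (3).* Write $A=A_0$. We may assume $M>A$. Fix $b_0\in\mathcal L$, and put $b=(1-\eta)b_0$ and $H=H_A(\cdot,b)$.

**Covering the population by bumps.** Scan the support of $\mu$ in decreasing order of $H$. Keep a point unless it lies within distance $\eta H(\mathbf s)/L$ of an already kept point $\mathbf s$. For each kept point, set $u_{\mathbf s}=u_{\mathbf s,(1-\eta)H(\mathbf s),b}$.

Every $\mathbf x$ in the support is within $\eta H(\mathbf s)/L$ of a kept point with $H(\mathbf s)\ge H(\mathbf x)$. By (9),

$$\max_{\mathbf s}u_{\mathbf s}(\mathbf x)\ge(1-3\eta)H(\mathbf x). \tag{13}$$

Next suppose $u_{\mathbf s}(\mathbf x)>0$. Lemma B.1 gives $H(\mathbf x)\ge H(\mathbf s)-\rho_b(\mathbf s,\mathbf x)>\eta H(\mathbf s)$, and (9) gives $d(\mathbf s,\mathbf x)\le H(\mathbf s)/(\eta L)$.

Those such points with $H(\mathbf s)\in(t/2,t]$ lie within $t/(\eta L)$ of $\mathbf x$ and are more than $\eta t/(2L)$ apart. By Assumption C, there are at most $(6/\eta^2)^p$ of them. Summing over $t=2^{-j}H(\mathbf x)/\eta$ for $j\ge0$ gives

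$$\sum_{\mathbf s}u_{\mathbf s}(\mathbf x)\le\frac2\eta\Big(\frac6{\eta^2}\Big)^pH(\mathbf x). \tag{14}$$

**Hiding the bumps.** Let $\bar D_{\mathbf sm}=\|u_{\mathbf s,H(\mathbf s),b}\|_m/\sigma$. Assign independent actions $m_{\mathbf s}$ to the kept points, with

$$\mathbb P(m_{\mathbf s}=m)=e^{-\bar D_{\mathbf sm}^2/2}/A.$$

These probabilities sum to one by Lemma B.1. Set $f_m=b+\max\{u_{\mathbf s}:m_{\mathbf s}=m\}$, where an empty maximum is zero. Each $f_m$ is a maximum of $b$ and cones of slope $L$, so $f_m\in\mathcal L$.

We claim that every action $\hat m$ chosen from the data, possibly at random, satisfies

$$\mathbb P(\hat m=m_{\mathbf s})\le2A^{-\eta/2}\qquad\text{for each }\mathbf s. \tag{15}$$

Condition on all the other assignments. Let $P_0$ be the law of the data with bump $\mathbf s$ deleted, and let $P_m$ be the law when $m_{\mathbf s}=m$. The two means differ only in group $m$, by a vector with entries between $0$ and $u_{\mathbf s}$. Also $u_{\mathbf s}\le(1-\eta)u_{\mathbf s,H(\mathbf s),b}$. Under $P_m$, the log-likelihood ratio $\ell_m=\log(dP_m/dP_0)$ is therefore $\mathcal N(D^2/2,D^2)$ for some $0\le D\le(1-\eta)\bar D_{\mathbf sm}$.

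Put $t_m=(\bar D_{\mathbf sm}^2+\log A)/2$. Then

$$t_m-D^2/2\ge(\eta\bar D_{\mathbf sm}^2+\log A)/2\ge D\sqrt{\eta\log A},$$

so $P_m(\ell_m>t_m)\le A^{-\eta/2}$. Consequently,

$$P_m(\hat m=m)\le e^{t_m}P_0(\hat m=m)+A^{-\eta/2}.$$

Averaging over the law of $m_{\mathbf s}$ gives at most $A^{-1/2}+A^{-\eta/2}$, which proves (15).

**Bounding the regret.** The regret of $\hat m$ at $\mathbf x$ is at least

$$\max_{\mathbf s}u_{\mathbf s}(\mathbf x)-\sum_{\mathbf s}u_{\mathbf s}(\mathbf x)\mathbf 1\{\hat m=m_{\mathbf s}\}.$$

By (13)–(15) and $A^{\eta/2}=(6/\eta^2)^{p+1}$, its expectation is at least $(1-4\eta)H(\mathbf x)$. Integrate, apply the third part of Lemma B.1, and take the supremum over $b_0$. This yields

$$R(\mu)\ge(1-5\eta)\,\Omega_{A_0}. \tag{16}$$

$\square$

*Proof of (4).* Let $r=H_{1/2}(\cdot,0)$. This function is $L$-Lipschitz, and $\Omega_{1/2}\le2\int r\,d\mu$. Take $\varepsilon=1/2$ and define $T$ by $e^{3T^2/8}=4A_0$, so that $1\le T=O(\sqrt p)$. Let $X_1$ consist of the support points where $\|u_{\mathbf x,r(\mathbf x),0}\|_m\ge T\sigma$ for all $m$. Let $X_2$ consist of the remaining support points.

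On $X_1$, halving the height at least halves every norm. This raises $\mathcal C$ to at least $\frac12e^{3T^2/8}>A_0$. Hence $H_{A_0}(\mathbf x,0)\ge r(\mathbf x)/2$, and (3) gives $R(\mu)\ge\frac14\int_{X_1}r\,d\mu$.

On $X_2$, repeat the scan above with $r$ in place of $H$ and radius $r(\mathbf s)/(8L)$. Put $u_{\mathbf s}=u_{\mathbf s,r(\mathbf s)/4,0}$, so that $\sum_{\mathbf s}u_{\mathbf s}\ge r/8$ on $X_2$.

If $u_{\mathbf s}$ and $u_{\mathbf s'}$ are positive at a common point, then $r(\mathbf s')/r(\mathbf s)\in[3/5,5/3]$. The centers of the bumps meeting $u_{\mathbf s}$ thus lie within $r(\mathbf s)/L$ of $\mathbf s$ and are more than $r(\mathbf s)/(16L)$ apart. There are at most $48^p$ of them, including $\mathbf s$. Greedy coloring gives a family $\mathcal S$ of disjoint bumps with

$$\int\sum_{\mathbf s\in\mathcal S}u_{\mathbf s}\,d\mu\ge\frac{48^{-p}}8\int_{X_2}r\,d\mu.$$

For each $\mathbf s\in\mathcal S$, choose an action $m$ with $\|u_{\mathbf s}\|_m\le T\sigma$. Starting from zero means, add $\pm u_{\mathbf s}/(2T)$ to that action, with independent fair signs. The positive and negative parts of each mean are $L/2$-Lipschitz, so the means lie in $\mathcal L$.

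Changing one sign moves the mean of the data by at most $\sigma$. Any guess of that sign thus errs with probability at least $\mathbb P(Z_1>1/2)\ge1/4$. Where $u_{\mathbf s}>0$, choosing or rejecting the perturbed action is such a guess, and an error costs $u_{\mathbf s}/(2T)$. Therefore

$$R(\mu)\ge\frac{48^{-p}}{64T}\int_{X_2}r\,d\mu.$$

The bounds on $X_1$ and $X_2$ together prove (4). $\square$

### B.4 Proof of Theorem 2.2

*Proof.* For $A<M$, the critical bump $u$ has norm $\sigma\sqrt{2\log(M/A)}$ in every group. For any probability vector $\mathbf w$,

$$H_A(\mathbf x,b)-\sum_iw_i\rho_b(\mathbf x,\mathbf x_i)\le\sum_iw_iu(\mathbf x_i)\le\sigma\sqrt{2\log(M/A)}\,\|\mathbf w\|_2,$$

with equality when $w_i\propto u(\mathbf x_i)$. Hence

$$H_A(\mathbf x,b)=\min_{\mathbf w}\Big(\sum_iw_i\rho_b(\mathbf x,\mathbf x_i)+\sigma\sqrt{2\log(M/A)}\,\|\mathbf w\|_2\Big). \tag{17}$$

The objective is convex in $\mathbf w$ and affine in $b$. The minimax theorem and (8) show that $\Omega_1$ equals the value of (5).

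Let $\hat m(\mathbf x')$ be the action selected for the proxy $\mathbf x'$. Compare its score with that of a best action, and bound the largest of the $M$ noise averages. This gives

$$\mathbb E\sum_iw_{\mathbf x'i}f_{\hat m(\mathbf x')}(\mathbf x_i)\ge f^*(\mathbf x')-L\sum_iw_{\mathbf x'i}d(\mathbf x',\mathbf x_i)-\sigma\sqrt{2\log M}\,\|\mathbf w_{\mathbf x'}\|_2.$$

The pair $(\mathbf x',i)$ has law $\mu(\mathbf x')w_{\mathbf x'i}$. Moving from $\mathbf x_i$ to the actual patient loses at most $LW_1(q,\mu)$ on average. The regret is thus at most the value of (5).

Finally, the condition on $M$ says that $\log A_0\le\eta\log M$. Since $\rho_b\ge0$, (17) gives $\Omega_{A_0}\ge\sqrt{1-\eta}\,\Omega_1$. Now apply (16). $\square$

### B.5 Equal Gaps Are Least Favorable

For Gaussian noise and no offset, the configuration in the next lemma appears in [10]. For Gumbel noise, the lemma is the equal-markup property of logit pricing [22]. We need it with an offset, and for the sum of the two noises.

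**Lemma B.2.** *Let $e_1,\ldots,e_M$ be i.i.d. with a positive, continuous, log-concave density and distribution function $F$. Suppose $\psi=F'/F$ is log-concave. Let $\beta\ge0$, $\Delta_1=0$, and $\Delta_m\ge-\beta$ for $m\ge2$. If $P_m$ is the probability that $m$ maximizes $e_m-\Delta_m$, then*

$$\sum_{m\ge2}(\Delta_m+\beta)P_m\le\sup_{t\ge-\beta}(t+\beta)Q(t),\qquad Q(t)\triangleq\mathbb P\Big(\max_{m\ge2}e_m-e_1>t\Big).$$

*Moreover, $Q$ is log-concave.*

*Proof.* Put $c_1=0$ and $c_m=\Delta_m+\beta$ for $m\ge2$. Maximize $U=\sum_mc_mP_m$ over a box $[-\beta,T]^{M-1}$ containing the given gaps. It suffices to show that all coordinates of a maximizer are equal.

With $\Pi(t)=\prod_lF(t+\Delta_l)$, we have, for $j\ne i$,

$$P_i=\int\psi(t+\Delta_i)\Pi(t)\,dt,\qquad a_{ij}\triangleq\frac{\partial P_j}{\partial\Delta_i}=\int\psi(t+\Delta_i)\psi(t+\Delta_j)\Pi(t)\,dt>0.$$

Since the $P_j$ sum to one,

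$$\frac{\partial U}{\partial\Delta_i}=P_i-\sum_{j\ne i}a_{ij}(c_i-c_j).$$

Let $i$ and $k$ index the largest and smallest of $\Delta_2,\ldots,\Delta_M$ at a maximizer, and suppose $\Delta_i>\Delta_k$. We may decrease $\Delta_i$ or increase $\Delta_k$ within the box. Therefore $\partial U/\partial\Delta_i\ge0\ge\partial U/\partial\Delta_k$, which implies

$$P_i\ge a_{i1}c_i,\qquad P_k\le a_{k1}c_k.$$

The function $\psi$ is nonincreasing because $F$ is log-concave. The ratio $\psi(t+\Delta_i)/\psi(t+\Delta_k)$ is nonincreasing because $\psi$ is log-concave. These two functions thus have nonnegative covariance under the density $\psi(t+\Delta_k)\Pi(t)/P_k$. This says that $a_{i1}/P_i\ge a_{k1}/P_k$. Hence

$$c_i\le P_i/a_{i1}\le P_k/a_{k1}\le c_k,$$

a contradiction.

Finally, $\max_{m\ge2}e_m$ has the log-concave density $(M-1)F^{M-2}F'$. Log-concavity of $Q$ follows from Section A.2. $\square$

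**Lemma B.3.** *The noise conditions of Lemma B.2 hold for $\tau Z$ and for $\tau Z+\gamma/\xi$. Here $\tau,\xi>0$, and $Z$ and $\gamma$ are independent standard normal and Gumbel variables.*

*Proof.* Only the log-concavity of $\psi$ needs proof, and this property is invariant under scaling. For a standard normal variable, direct differentiation gives $(\log\psi)''(t)=-\mathrm{Var}(Z\mid Z\le t)$.

For the sum, scale so that $\xi=1$. Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density. Then $F(t)=\int\phi_\tau(t-z)\exp(-e^{-z})\,dz$, and completing the square gives

$$F'(t)=\int\phi_\tau(t-z)\,e^{-z}\exp(-e^{-z})\,dz=e^{-t+\tau^2/2}F(t-\tau^2).$$

With $\Lambda=\log F$, it follows that $(\log\psi)''(t)=\Lambda''(t-\tau^2)-\Lambda''(t)$. It suffices to prove $\Lambda'''\ge0$.

Now $\tau^6\Lambda'''(t)$ is the third central moment of the density

$$k(z)\propto\exp\Big(-\frac{(z-t)^2}{2\tau^2}-e^{-z}\Big).$$

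Let $\bar z$ be its mean. For $s\ge0$,

$$\log\frac{k(\bar z+s)}{k(\bar z-s)}=2e^{-\bar z}\sinh s-\frac{2s(\bar z-t)}{\tau^2}.$$

This function is convex, vanishes at zero, and tends to infinity. For some $s_0\ge0$, the difference $\chi(s)=k(\bar z+s)-k(\bar z-s)$ is therefore nonpositive before $s_0$ and nonnegative after it. Since $\int_0^\infty s\chi(s)\,ds=0$, the third central moment equals

$$\int_0^\infty s(s^2-s_0^2)\chi(s)\,ds\ge0.\qquad\square$$

### B.6 Proof of Theorem 3.1

*Proof.* Let $G(h)=2hQ_M(2D(h))$. The function $D$ is convex, and $\log Q_M$ is concave and decreasing. Thus $G$ is strictly log-concave where positive. It tends to zero at infinity, so it has a unique maximizer $h^*$ on $[Ld_1,\infty)$.

We have $Q_M(0)=1-1/M$. Differentiating the density of $Z_1$ in its mean gives

$$Q_M'(0)=-\mathbb E\big[Z_1\mathbf 1\{Z_1=\max_mZ_m\}\big]=-a_M/M.$$

The right derivative of $D$ at $Ld_1$ is $\sqrt K/\sigma$. That of $G$ is therefore $2(1-1/M)(1-\Theta)$. Hence $h^*>Ld_1$ exactly when $\Theta<1$.

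**Lower bound.** Let $u=(h^*-Ld(\mathbf x,\cdot))_+$ and $u_i=(h^*-Ld_i)_+$. Give a uniformly random action the mean $u$, and give all others the mean $-u$. Every wrong choice costs $2h^*$.

If $h^*=Ld_1$, the data carry no information, and the error probability is $Q_M(0)$. Otherwise, the posterior probability of action $m$ is proportional to $\exp(2\sum_iu_iy_{mi}/\sigma^2)$. The Bayes rule then maximizes $\sum_iu_iy_{mi}$, is unique almost everywhere, and errs with probability $Q_M(2D(h^*))$. In both cases, $R(\delta_{\mathbf x})\ge G(h^*)$.

**Regret of a weighted rule.** For a probability vector $\mathbf w$, put $B=L\sum_iw_id_i$ and $\tau=\sigma\|\mathbf w\|_2$. Consider the maximizer or the softmax of the predictions $\sum_iw_iy_{mi}$. Their means $\nu_m$ satisfy $|\nu_m-f_m(\mathbf x)|\le B$. The rule maximizes $\nu_m+e_m$, with noise as in Lemma B.3.

Relabel the actions so that action 1 is best, and let $\Delta_m=\nu_1-\nu_m$. Then $0\le f_1(\mathbf x)-f_m(\mathbf x)\le\Delta_m+2B$. By Lemma B.2, the worst-case regret is at most

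$$\sup_{t\ge-2B}(t+2B)\,Q(t). \tag{18}$$

It equals (18), as shown by the choice $f_1=t+2B-Ld(\mathbf x,\cdot)$ and $f_m=Ld(\mathbf x,\cdot)$ for $m\ge2$. By log-concavity, a point $t>-2B$ attains (18) if and only if it is stationary.

**The case $\Theta<1$.** Take $w_i=u_i/\sum_ju_j$ and the deterministic rule, so that $Q(t)=Q_M(t/\tau)$. Direct calculation gives

$$h^*=B+\tau D(h^*),\qquad D'(h^*)=1/\tau.$$

At $t=2\tau D(h^*)$, the objective in (18) has value $G(h^*)$ and derivative $G'(h^*)/2=0$. The rule is therefore minimax. Every minimax rule must be Bayes for the prior above, which proves uniqueness.

**The case $\Theta\ge1$.** Take equal weights on the $K$ nearest records. Then $B=Ld_1>0$ and $\tau=\sigma/\sqrt K$. At $t=0$, the objective in (18) equals $2B(1-1/M)=G(h^*)$.

Differentiating the Gaussian density in its mean gives $Q'(0)=-\varphi(\xi\tau)/(M\tau)$. The deterministic rule corresponds to $\varphi(\infty)=a_M$. Thus $t=0$ is stationary exactly when

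$$\varphi(\xi\tau)=\frac{(M-1)\tau}{2B}=\frac{a_M}\Theta.$$

The function $\varphi$ is continuous and increases strictly from $0$ to $a_M$, since its derivative is the expected variance of the $Z_m$ under the softmax weights. The equation therefore has one solution, which is finite for $\Theta>1$ and infinite for $\Theta=1$. At that solution, (18) equals $G(h^*)$. For every other $\xi\in(0,\infty]$, it is strictly larger. $\square$

### B.7 Proof of Theorem 4.1

*Proof.* By (3), it suffices to prove both limits with $R$ replaced by $\Omega_A$, for every fixed $A>0$.

Put $t=(\log M/n)^{1/(p+2)}\to0$, and partition the torus into equal cubes of side comparable to $t^{1+1/p}$. The expected count of a group in a cube has order $(\log M)/t$. The logarithm of the number of group–cube pairs is $\log M+O(\log(1/t))$, which is of smaller order. By the Chernoff and union bounds, with probability tending to one all counts are within a factor $1+o(1)$ of their means. We work on this event.

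Let $u$ be $2L$-Lipschitz with $0\le u\le O(t)$, and let $\mathcal B$ be a ball of radius $O(t)$ around $\mathbf x$. Summing over the cubes that meet $\mathcal B$ gives, uniformly in $u$, $\mathbf x$ and $m$,

$$\|u\|_m^2\ge n\,g_m(\mathbf x)\int_{\mathcal B}u^2-o(\log M). \tag{19}$$

If $u$ vanishes outside $\mathcal B$, equality holds up to $o(\log M)$. Integration in polar coordinates and the definition of $h_n$ give

$$n\,g(\mathbf x)\int_{\mathbb R^p}(h-L\|\mathbf z\|_2)_+^2\,d\mathbf z=2\sigma^2\log M\cdot\big(h/h_n(\mathbf x)\big)^{p+2}. \tag{20}$$

**Lower bound.** Fix $\theta\in(0,1)$. Take $b=0$ and height $(1-\theta)h_n(\mathbf x)$. The $M^{1-o(1)}$ actions with $g_m(\mathbf x)=g(\mathbf x)$ give

$$\mathcal C\ge M^{1-(1-\theta)^{p+2}-o(1)}\to\infty.$$

Hence eventually $\Omega_A\ge(1-\theta)\int h_n\,d\mu$.

**Upper bound.** Partition the torus into finitely many Borel sets, independent of $n$, on which $g$ is nearly constant. We can then choose a function $h_0$, constant on each set, with $(1+\theta)h_n\le h_0\le(1+2\theta)h_n$.

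On one such set $E$, let $T(\mathbf z)=(h_0-L\|\mathbf z\|_2)_+$ and $k=T/\int T$. For $b\in\mathcal L$ and $\mathbf x\in E$, put

$$h=h_0+(k*b)(\mathbf x)-b(\mathbf x)\in[0,2h_0],\qquad u=u_{\mathbf x,h,b}.$$

Dropping the positive part in the definition of $u$ shows that $\int T(\mathbf z)u(\mathbf x+\mathbf z)\,d\mathbf z\ge\int T^2$. By Cauchy–Schwarz, the integral of $u^2$ over the ball of radius $h_0/L$ around $\mathbf x$ is at least $\int T^2$. Now (19) and (20) give $\mathcal C(u)\le M^{1-(1+\theta)^{p+2}+o(1)}\to0$. Thus eventually, for all such $\mathbf x$ and $b$,

$$H_A(\mathbf x,b)\le h_0+(k*b)(\mathbf x)-b(\mathbf x).$$

Let $\phi$ be the density of $\mu$ times the indicator of $E$. Since $k$ is symmetric,

$$\int(k*b-b)\phi=-\frac12\iint k(\mathbf z)\big(b(\mathbf x+\mathbf z)-b(\mathbf x)\big)\big(\phi(\mathbf x+\mathbf z)-\phi(\mathbf x)\big)\,d\mathbf x\,d\mathbf z.$$

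Its absolute value is at most

$$\frac{h_0}2\sup_{\|\mathbf z\|_2\le h_0/L}\|\phi(\cdot+\mathbf z)-\phi\|_{L^1}=o(t),$$

uniformly in $b$, because translation is continuous in $L^1$. Summing over the sets gives $\Omega_A\le(1+2\theta+o(1))\int h_n\,d\mu$. Letting $\theta\to0$ proves the first limit.

**A single patient.** For $\mu=\delta_{\mathbf x}$, (9) shows that the supremum in (1) is attained at $b=Ld(\mathbf x,\cdot)$. The bump is then $(h-2Ld(\mathbf x,\cdot))_+$. Apply the equality case of (19), and (20) with $2L$ in place of $L$. They show that $\mathcal C\to\infty$ at height $(1-\theta)2^{p/(p+2)}h_n(\mathbf x)$, and that $\mathcal C\to0$ at height $(1+\theta)2^{p/(p+2)}h_n(\mathbf x)$. This proves the second limit. $\square$
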